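# SHAPE CONDITIONS FOR THE STABILITY OF NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

Classes of operators from an open subset of $\mathbb R^n$ to $\mathbb R^m$ are considered that are defined by sign conditions on iterated directional differences. Convex, component-wise convex and monotone operators are examples. We determine exactly in which of these classes pointwise convergence to a continuous limit implies uniform convergence on compact sets: the only obstruction comes from ridge operators $g(\langle a,x\rangle)v$. In its absence even convergence in measure suffices. In particular, monotonicity along $2n-1$ directions in general position is enough, and $2n-2$ directions never are. Under the same criterion, and for $n\ge2$, Borel operators of the class are differentiable almost everywhere. If moreover all conditions have order at least two, pointwise bounded families are locally equi-Hölder for every exponent below one, although Lipschitz continuity can fail.

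## §1. INTRODUCTION

Kosmol's projection method for linear programs [8] leads to a sequence of nonlinear equations. The stability principle for such sequences ([8], Theorem 2.9) requires the operators to converge uniformly on compact sets. That paper ends with a list of classes in which pointwise convergence is enough, among them convex, monotone and component-wise convex operators. We ask what these classes have in common, and exactly which restrictions on the shape of an operator have this effect.

Earlier results treat the classes separately. For convex and saddle functions see [11], Theorems 10.8 and 35.4, and for the operator classes see [9]. Lipschitz bounds for separately convex functions can be found in [3]. Uniform bounds in terms of integral norms for optimal transport maps and monotone maps are given in [4], [7]. Differentiability almost everywhere is due to Mignot [10] for monotone operators and, in the second order, to Alexandrov for convex functions (see [5]).

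The criterion below is the usual ellipticity of a system of differential operators. First order systems of this directional type occur in Korn and Sobolev inequalities [6], [12], where the conclusions are integral estimates. To our knowledge the pointwise results proved here are new in this generality.

We use the following notation. $U\subset\mathbb R^n$ is open and nonempty, $K(x,r)$ is the open Euclidean ball, $K_\rho=K(0,\rho)$, and $\Delta_yg(x)=g(x+y)-g(x)$. A *condition of order* $q\ge1$ is a tuple $\gamma=(\xi;h_1,\dots,h_q)$ with $\xi\in\mathbb R^m$ and nonzero *directions* $h_j\in\mathbb R^n$, repetitions being allowed. An operator $f:U\to\mathbb R^m$ satisfies $\gamma$ if

$$\Delta_{t_1h_1}\cdots\Delta_{t_qh_q}\langle\xi,f\rangle(x)\ge0\tag{1}$$

whenever $t_j\ge0$ and $x+\sum_j[0,t_j]h_j\subset U$.

For any set $\Gamma$ of conditions, $\mathcal F_\Gamma(U)$ denotes the Borel operators satisfying all of them. This is a convex cone, closed under pointwise limits. If all orders are at least $k$, it contains all polynomials of degree less than $k$. In particular it always contains the constants.

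## §2. THE STABILITY CRITERION

**Definition 2.1.** $\Gamma$ is *elliptic* if for all nonzero $a\in\mathbb R^n$ and $v\in\mathbb R^m$ it contains a condition with

$$\langle\xi,v\rangle\langle h_1,a\rangle\cdots\langle h_q,a\rangle\ne0.$$

By compactness of the unit spheres, an elliptic set has a finite elliptic subset.

**Theorem 2.2.** The following statements are equivalent.

(a) $\Gamma$ is elliptic.

(b) Every sequence in $\mathcal F_\Gamma(U)$ that converges locally in measure to a continuous operator converges uniformly on compact sets.

(c) Every sequence of continuous $f_j\in\mathcal F_\Gamma(U)$ that converges pointwise to a continuous $f$ converges uniformly on compact sets.

(d) For all $f_j,f$ as in (c), if $f_j(x_j)=0$ and $x_j\to\bar x\in U$, then $f(\bar x)=0$.

(e) Every pointwise bounded family of continuous operators in $\mathcal F_\Gamma(U)$ is uniformly bounded on compact sets.

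(f) There are no nonzero $a,v$ such that $x\mapsto g(\langle a,x\rangle)v$ belongs to $\mathcal F_\Gamma(U)$ for every continuous $g:\mathbb R\to\mathbb R$.

A given component $\langle\xi,f\rangle$ may be restricted along a single direction only, so the components cannot be treated one by one. We use instead an induction over linear subspaces $W\subset\mathbb R^n$, with a new basis of $\mathbb R^m$ for each subspace. Put

$$\|g\|_{W,\rho}:=\sup_{x\in\mathbb R^n}\int_{(x+W)\cap K_\rho}|g|,$$

with Lebesgue measure on $x+W$. For $W=\{0\}$ this is the supremum norm, and for $W=\mathbb R^n$ the $L^1$-norm. Clearly

$$\|g(\cdot+y)\|_{W,\rho}\le\|g\|_{W,\rho+|y|},\tag{2}$$

and for $h\notin W$ Fubini's theorem gives

$$\Big\|\int_{-\tau}^{\tau}|g(\cdot+th)|\,dt\Big\|_{W,\rho}\le\frac{\|g\|_{W+\mathbb Rh,\ \rho+\tau|h|}}{\operatorname{dist}(h,W)}.\tag{3}$$

Let $\Gamma$ be elliptic and $W\ne\mathbb R^n$, and choose a nonzero $a\perp W$. Consider the conditions none of whose directions is orthogonal to $a$. By Definition 2.1 their vectors $\xi$ span $\mathbb R^m$. Hence there are $m$ conditions whose vectors $\xi$ form a basis and whose directions all lie outside $W$. We call them a *transversal system* for $W$.

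The next lemma says that a large value at one point spreads to a fixed portion of every ball around it.

**Lemma 2.3.** For elliptic $\Gamma$ there are $C,\delta>0$, depending only on $\Gamma$, with the following property. If $f\in\mathcal F_\Gamma(K(x,r))$, $\lambda\ge0$ and

$$\operatorname{vol}\{y\in K(x,r):|f(y)|>\lambda\}<\delta r^n,$$

then $|f(x)|\le C\lambda$.

**Proof:** By translation and dilation we may assume $K(x,r)=K_1$. Let $\chi_\lambda$ be the indicator function of $\{|f|>\lambda\}$. We show that for every $W$ and $\rho<1$ there is $C$, independent of $f$ and $\lambda$, with

$$\|\chi_{C\lambda}\|_{W,\rho}\le C\int_{K_1}\chi_\lambda.\tag{4}$$

For $W=\{0\}$ this is the assertion, with $\delta=1/C$. For $W=\mathbb R^n$ it is trivial. So let $W\ne\mathbb R^n$, and assume (4) for all larger subspaces.

Take a transversal system for $W$, with largest order $\bar q$. Choose $\tau>0$ such that $\rho':=\rho+\tau\sum|h|<1$, where the sum runs over all its directions with multiplicity. Let $x\in K_\rho$ and $t\in[0,\tau]^{\bar q}$. For a condition of the system and $g=\langle\xi,f\rangle$, inequality (1) at $x$ and at $x-t_1h_1$ yields

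$$\Delta_{-t_1h_1}\Delta_{t_2h_2}\cdots\Delta_{t_qh_q}g(x)\le0\le\Delta_{t_1h_1}\Delta_{t_2h_2}\cdots\Delta_{t_qh_q}g(x).$$

Each of these differences consists of $(-1)^qg(x)$ and $2^q-1$ terms $\pm g(x+y(t))$, where

$$y(t)=\sum_{j\in I}\pm t_jh_j,\qquad\emptyset\ne I\subset\{1,\dots,q\}.$$

Thus $g(x)$ is bounded from both sides by sums of such terms. Since the vectors $\xi$ form a basis,

$$|f(x)|\le C_1\max_y|f(x+y(t))|,$$

where $y$ runs over finitely many linear maps of the above form. Consequently

$$\chi_{C_1\lambda}(x)\le\sum_y\chi_\lambda(x+y(t)).$$

We average over $t$, integrating each summand first with respect to one $t_j$ with $j\in I$. As $h_j\notin W$, (2) and (3) give

$$\|\chi_{C_1\lambda}\|_{W,\rho}\le C_2\sum_h\|\chi_\lambda\|_{W+\mathbb Rh,\rho'}.$$

After replacing $\lambda$ by a suitable multiple, the induction hypothesis gives (4). ∎

**Proof of Theorem 2.2:** (a)⇒(b). Let $f_j\to f$ as in (b), let $Q\subset U$ be compact, and let $\varepsilon>0$. Choose $r$ such that the closed $r$-neighbourhood $Q_r$ lies in $U$ and $|f(y)-f(x)|\le\varepsilon$ for $x\in Q$, $y\in K(x,r)$. For large $j$,

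$$\operatorname{vol}\{y\in Q_r:|f_j(y)-f(y)|>\varepsilon\}<\delta r^n.$$

Lemma 2.3, applied to $f_j-f(x)$ with $\lambda=2\varepsilon$, gives $|f_j(x)-f(x)|\le2C\varepsilon$ for all $x\in Q$.

The implications (b)⇒(c)⇒(d) are clear.

(a)⇒(e). The supremum $F$ of $|f|$ over the family is finite and lower semicontinuous. Hence $\operatorname{vol}(Q_r\cap\{F>\lambda\})<\delta r^n$ for some $\lambda$, and $F\le C\lambda$ on $Q$. The same argument shows that every single $f\in\mathcal F_\Gamma(U)$ is locally bounded.

(d)⇒(f) and (e)⇒(f). Suppose that (f) fails for $a,v$, with $|a|=1$. Let $\bar x\in U$, $\psi(s):=(1-|s-2|)_+$ and

$$f_j(x)=\big(1-j\psi(j\langle a,x-\bar x\rangle)\big)v.$$

These operators belong to the class and converge pointwise to $v\ne0$. They have zeros tending to $\bar x$, and $f_j(\bar x+2a/j)=(1-j)v$. So (d) and (e) both fail.

(f)⇒(a). Let $a,v$ violate Definition 2.1. Then every condition has $\xi\perp v$ or some $h_j\perp a$. Therefore every $g(\langle a,x\rangle)v$ satisfies (1) with equality. ∎

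**Example 2.4.** Operators that are convex with respect to a closed pointed convex cone $Z$ satisfy $(\xi;h,h)$ for all $h$ and all $\xi$ in the dual cone $Z^*$. Convexity in each variable separately corresponds to $h\in\{e_1,\dots,e_n\}$. Both sets are elliptic, because $Z^*$ spans $\mathbb R^m$. Supermodularity, given by $(1;e_i,e_j)$ for $i\ne j$, is not elliptic.

For $m=n$ and $H\subset\mathbb R^n\setminus\{0\}$ call $f$ *monotone along $H$* if it satisfies $(h;h)$ for all $h\in H$, that is,

$$\langle f(x+th)-f(x),h\rangle\ge0\qquad(t\ge0).$$

This set of conditions is elliptic exactly when $H$ is not contained in the union of two hyperplanes through $0$. (This is the complement property of real phase retrieval [2].) Hence any $2n-1$ directions, every $n$ of which are independent, suffice, while $2n-2$ directions never do. Monotonicity in every pair of variables also suffices, since the corresponding matrices $hh^T$ span all symmetric matrices.

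In general, the least size of an elliptic set is $n+m-1$. With fewer conditions, up to $m-1$ of them can be annihilated by $v$, and the remaining ones by $a$. Conversely, for $n+m-1$ distinct real numbers $s$, take $\xi=(1,s,\dots,s^{m-1})$ and all $h_j=(1,s,\dots,s^{n-1})$, with any orders. The polynomials $\langle\xi,v\rangle$ and $\langle h_1,a\rangle$ in $s$ have at most $n+m-2$ zeros together.

We can now describe the exact range of the stability principle within these classes.

**Theorem 2.5.** Let $m=n$ and $\overline K(x_0,r)\subset U$. Let $f\in\mathcal F_\Gamma(U)$ be continuous, with $\langle f(x),x-x_0\rangle>0$ for $|x-x_0|=r$. Then $\Gamma$ is elliptic if and only if every sequence of continuous $f_j\in\mathcal F_\Gamma(U)$ converging pointwise to $f$ has the following property: for large $j$ the operator $f_j$ has a zero in $K(x_0,r)$, and all accumulation points of such zeros are zeros of $f$.

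**Proof:** If $\Gamma$ is elliptic, the convergence is uniform on the closed ball. Thus $f_j$ inherits the boundary inequality for large $j$, and it has a zero in the ball by Brouwer's theorem. Theorem 2.2(d) gives the rest.

Otherwise let $a,v,\psi$ be as in the previous proof. For small $\varepsilon>0$ the operator $f-\varepsilon v$ satisfies the boundary inequality, so $f(\bar x)=\varepsilon v$ for some $\bar x\in K(x_0,r)$. For large $j$ put $x_j=\bar x+2a/j$ and

$$f_j(x)=f(x)+f(\bar x)-f(x_j)-\varepsilon\psi(j\langle a,x-\bar x\rangle)v.$$

Then $f_j\in\mathcal F_\Gamma(U)$, $f_j\to f$ pointwise and $f_j(x_j)=0$, but $f(\bar x)\ne0$. ∎

Lemma 2.3 also provides a rate of convergence.

**Corollary 2.6.** Let $\Gamma$ be elliptic with all orders at least $k$, let $f\in\mathcal F_\Gamma(K(x,r))$, and let $1\le p<\infty$ and $s>0$. Suppose that $g$ is continuous and that $|g(y)-T(y)|\le\Lambda|y-x|^s$ on $K(x,r)$ for a polynomial $T$ of degree less than $k$. Then, with $C=C(\Gamma,p)$,

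$$|f(x)-g(x)|\le C\big(\Lambda r^s+r^{-n/p}\|f-g\|_{L^p(K(x,r))}\big).\tag{5}$$

**Proof:** We have $f-T\in\mathcal F_\Gamma(K(x,r))$ and $T(x)=g(x)$. By Chebyshev's inequality, Lemma 2.3 applies to $f-T$ with $\lambda=(2/\delta)^{1/p}r^{-n/p}\|f-T\|_{L^p}$. The triangle inequality gives (5). ∎

For example, let $g$ be nonexpanding, $f\in\mathcal F_\Gamma(K_1)$ and $\eta=\|f-g\|_{L^p(K_1)}\le1$. The choice $r=\frac12\eta^{p/(n+p)}$ (or $r\to0$ if $\eta=0$) gives

$$\sup_{K_{1/2}}|f-g|\le C\eta^{p/(n+p)}.$$

This exponent is best possible even for monotone operators: take $g(x)=x$ and $f(x)=x+ru(x/r)$, where $u\ne0$ is nonexpanding with compact support. So nothing is lost in the exponent by using only $2n-1$ directions.

For convex functions, convergence on a dense set is enough ([11], Theorem 10.8). This does not carry over to all elliptic sets.

**Example 2.7.** Let $h_i\in\mathbb R^2$ be the unit vector with angle $(2i-1)\pi/12$, $i=1,\dots,6$. Identify $\mathbb R^5$ with

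$$\{z\in\mathbb R^6:z_1+z_3+z_5=z_2+z_4+z_6\},$$

and require the $i$-th component to be nondecreasing along $h_i$. These six conditions are elliptic, since a nonzero $z$ has at least two nonzero components.

Put $\ell_i(x)=\langle h_i^\perp,x\rangle$, where $\perp$ denotes rotation by $\pi/2$. Then

$$\ell_1+\ell_5=\ell_3,\qquad\ell_2+\ell_6=\ell_4,\qquad\ell_1^2+\ell_3^2+\ell_5^2=\ell_2^2+\ell_4^2+\ell_6^2.$$

Choose a dense sequence $(p_j)$ in $\mathbb R^2$ with $\ell_1(p_j)\ne0$ such that, for $i=1,2$, the equation

$$\ell_i(p_j)+\ell_{i+4}(p_{j'})=\ell_{i+2}(p_{j''})$$

holds only if $j=j'=j''$. Independent Gaussian points have these properties almost surely. For fixed $N$ let

$$d_i(x)=\min_{j\le N}\ell_i(x-p_j)^2,\qquad w=\frac{d_1+d_3+d_5}{d_2+d_4+d_6}.$$

Numerator and denominator vanish only at $p_1,\dots,p_N$, and they coincide near these points. So $w$ extends to a positive, locally Lipschitz function. All $h_i$ have positive second coordinate. Hence $e^{\kappa x_2}w$ increases along each $h_i$ in $K_1$ when $\kappa$ is large.

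Take the $i$-th component to be $e^{\kappa x_2}d_i$ for odd $i$ and $e^{\kappa x_2}wd_i$ for even $i$. Since $d_i\ge0$ is constant along $h_i$, this defines a continuous member of $\mathcal F_\Gamma(K_1)$. It vanishes at those of $p_1,\dots,p_N$ that lie in $K_1$, but not at $0$. Scaling it to have norm $N$ at $0$, we obtain a sequence that tends to zero on a dense set and is unbounded at the origin.

It remains to discuss equicontinuity, which removes the need to assume that the limit is continuous.

**Theorem 2.8.** Let $\Gamma$ be elliptic with all orders at least $k\ge2$, and let $0<\beta<1$. Then every $f\in\mathcal F_\Gamma(K_1)$ is of class $C^{k-2}$, and

$$\|f\|_{C^{k-2,\beta}(K_{1/2})}\le C(\Gamma,k,\beta)\sup_{K_1}|f|.$$

Hence pointwise bounded families in $\mathcal F_\Gamma(U)$ are equicontinuous. Pointwise convergent sequences converge uniformly on compact sets, together with their derivatives up to order $k-2$.

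For the proof we split an operator into a smooth part and averages of the differences (1). Fix $\varphi\in C_c^\infty(0,1)$ with $\varphi\ge0$ and $\int\varphi=1$. For $R>0$ set

$$J_h^Rg(x)=\int\varphi(t)g(x+Rth)\,dt,\qquad D_\gamma^Rf=(J_{h_1}^R-I)\cdots(J_{h_q}^R-I)\langle\xi,f\rangle.$$

**Lemma 2.9.** For elliptic $\Gamma$ there is an identity

$$f=M_R*f+\sum_ib_i\,\Pi_i^RD_{\gamma_i}^Rf,\qquad M_R=R^{-n}M(\cdot/R),\tag{6}$$

valid for all continuous $f$ and all $R>0$. Here $M$ is a matrix function of class $C_c^\infty$, the sum is finite, $b_i\in\mathbb R^m$, $\gamma_i\in\Gamma$, and each $\Pi_i^R$ is a possibly empty product of operators $J_h^R$ with fixed directions. At a point $x$ the identity involves only values of $f$ within distance $CR$.

**Proof:** Let $W\ne\mathbb R^n$. Take a transversal system for $W$, and let $(v_i)$ be the basis dual to its vectors $(\xi_i)$. Expanding the product in $D_{\gamma_i}^R$ gives

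$$f=\sum_{i=1}^mv_i\Big((-1)^{q_i}D_{\gamma_i}^Rf-\sum_{\emptyset\ne I\subset\{1,\dots,q_i\}}(-1)^{|I|}\Big(\prod_{j\in I}J_{h_{ij}}^R\Big)\langle\xi_i,f\rangle\Big).\tag{7}$$

Start with $W=\{0\}$. Whenever a term $BJ_{u_1}^R\cdots J_{u_p}^Rf$ occurs, with a matrix $B$ and $W:=\operatorname{span}(u_1,\dots,u_p)\ne\mathbb R^n$, replace $f$ in it by (7) for this $W$. Each new term of this kind has a larger span.

After at most $n$ rounds, every term without a factor $D_\gamma^R$ contains $n$ independent directions. Such a term is a convolution with the $R$-dilate of a fixed $C_c^\infty$ kernel. ∎

**Proof of Theorem 2.8:** We may assume that $\Gamma$ is finite. First let $f$ be smooth with $|f|\le1$. Put $l=k-1$ and $s=l-1+\beta<l$. For $Y=(y_1,\dots,y_l)$ write $\Delta_Y=\Delta_{y_1}\cdots\Delta_{y_l}$ and $|Y|=\max|y_j|$. We claim that for every $W$ and $\rho<1$

$$\|\Delta_Yf\|_{W,\rho}\le C|Y|^s\quad\text{whenever }\ l|Y|\le(1-\rho)/2,\tag{8}$$

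with $C$ independent of $f$.

Assume (8) for all subspaces strictly containing $W$; for $W=\mathbb R^n$ this assumes nothing. Fix $\rho_0<1$, write $d=\rho_0-\rho$, and put

$$S=\sup\Big\{(d/|Y|)^s\|\Delta_Yf\|_{W,\rho}:\ 0<\rho<\rho_0,\ 0<l|Y|\le d\Big\}.$$

Since $f$ is smooth, $S$ is finite. It suffices to bound $S$ independently of $f$, for then (8) follows by taking $\rho_0=(1+\rho)/2$.

Constants below depend only on $\Gamma,k,\beta,W,\rho_0$. We use scales $R\le cd$. Here $c>0$ is so small that the translations of size $O(R)$ occurring in any one formula have total length below $\min(d,1-\rho_0)/8$.

*Step 1.* For $\gamma=(\xi;h_1,\dots,h_q)\in\Gamma$ we show that

$$\|D_\gamma^Rf\|_{W,\rho+d/4}\le C(R/d)^s(1+SR/d).\tag{9}$$

The function $D_\gamma^Rf$ is an average, over $0<t_j<R$, of the nonnegative functions $\Delta_{t_1h_1}G$, where

$$G=\Delta_{t_2h_2}\cdots\Delta_{t_qh_q}\langle\xi,f\rangle.$$

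By (1), $G$ is nondecreasing along $h_1$. As $q-1\ge l$, it is also a sum of boundedly many translates of $\pm\langle\xi,\Delta_Yf\rangle$ with $|Y|\le CR$.

Suppose $h_1\notin W$, and let $\tau=(1-\rho_0)/(8|h_1|)\ge R$. For $x\in K_{\rho_0}$ and $\tau\le u\le2\tau$,

$$0\le\Delta_{t_1h_1}G(x)\le G(x+uh_1)-G(x-uh_1).$$

Averaging over $u$ and using (3), (2) and the induction hypothesis, we get

$$\|\Delta_{t_1h_1}G\|_{W,\rho_0}\le C\|\Delta_Yf\|_{W+\mathbb Rh_1,\,(1+\rho_0)/2}\le CR^s.$$

Suppose $h_1\in W$. Let $\chi\ge0$ be $8/d$-Lipschitz, equal to $1$ on $K_{\rho+d/4}$ and to $0$ outside $K_{\rho+3d/8}$. Every plane $E=x+W$ is invariant under translation by $t_1h_1$, so

$$\int_E\chi\,\Delta_{t_1h_1}G=\int_EG\,\Delta_{-t_1h_1}\chi\le C\frac Rd\|\Delta_Yf\|_{W,\rho+3d/4}\le CS(R/d)^{s+1}.$$

The integrand on the left is nonnegative. Thus (9) holds in both cases.

*Step 2.* We use the doubling identity $\Delta_{2y}=(2+\Delta_y)\Delta_y$, familiar from Marchaud's inequality. It gives

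$$2^l\Delta_Y=\Delta_{2Y}-Q\Delta_Y,\qquad Q=\prod_{j=1}^l(2+\Delta_{y_j})-2^l.\tag{10}$$

The operator $Q$ is a combination of translations of length at most $l|Y|$. Its coefficients are bounded and have sum zero.

Let $N\ge1$ and $\theta>0$ satisfy $N\theta\le c$, let $|Y|\le\theta d$, and put $R=N|Y|$. Then

$$\|QM_R\|_{L^1}\le C|Y|\,\|\nabla M_R\|_{L^1}\le C/N.$$

Apply $Q\Delta_Y$ to (6), and note that $Q\Delta_Y(M_R*f)=(QM_R)*\Delta_Yf$. By (2),

$$\|Q\Delta_Yf\|_{W,\rho}\le\frac CN\|\Delta_Yf\|_{W,\rho+d/4}+C\max_\gamma\|D_\gamma^Rf\|_{W,\rho+d/4}.$$

Together with (9) and (10) this yields

$$2^l(d/|Y|)^s\|\Delta_Yf\|_{W,\rho}\le\Big(2^s+\frac CN+CN^{s+1}\theta\Big)S+CN^s.$$

Since $s<l$, we can choose first $N$ and then $\theta$ so that the bracket is at most $2^l\sigma$ with $\sigma<1$. For $|Y|>\theta d$, the bound $|f|\le1$ gives $(d/|Y|)^s\|\Delta_Yf\|_{W,\rho}\le C\theta^{-s}$. Hence $S\le\sigma S+C'$, and (8) is proved.

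*Step 3.* For $W=\{0\}$, (8) says that $|\Delta_Yf|\le C|Y|^s$ on every smaller ball. If $l=1$, this is the required estimate.

If $l\ge2$, identity (10) for $(l-1)$-tuples $Y$ gives $|2^{l-1}\Delta_Yf-\Delta_{2Y}f|\le C|Y|^s$. Apply this to $2^{-j-1}Y$, multiply by $2^{j(l-1)}$ and sum over $j\ge0$. We obtain

$$|D^{l-1}f(x)[Y]-\Delta_Yf(x)|\le C|Y|^s.$$

Taking $|Y|$ fixed bounds $D^{l-1}f$. Taking $|Y|=|x-x'|$ and applying (8) to $\Delta_{x'-x}\Delta_Yf$ gives

$$|D^{l-1}f(x)-D^{l-1}f(x')|\le C|x-x'|^\beta.$$

The intermediate derivatives are bounded by interpolation.

Finally, an arbitrary $f\in\mathcal F_\Gamma(K_1)$ is locally bounded. Its mollifications with nonnegative kernels satisfy $\Gamma$ on smaller balls. Hence $f$ agrees almost everywhere with a $C^{k-2}$ operator satisfying the estimate. Theorem 2.2(b), applied to the constant sequence $f$, shows that the two agree everywhere. The remaining assertions follow from Theorem 2.2(e) and the Arzelà–Ascoli theorem. ∎

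In contrast with convex and component-wise convex operators, $\beta=1$ cannot be admitted in general.

**Example 2.10.** Let $n=m=2$. Let $\Gamma$ consist of the conditions $(h;h,h)$ for the three unit vectors with angles $0,\pm\pi/3$. It is elliptic. On $K_{1/e}$ put $r=|x|$, $\lambda=\log(1/r)>1$ and

$$f(x)=(\log\lambda)\,x^\perp+(r+r/\lambda)e_1,\qquad f(0)=0.$$

This operator is continuous, and $|f(x)|/|x|\to\infty$ as $x\to0$.

Let $\vartheta$ be the angle between $x$ and $h$. For radial functions $\partial_h^2u=u''\cos^2\vartheta+r^{-1}u'\sin^2\vartheta$, which gives

$$|\partial_h^2\log\lambda|\le\frac1{r^2\lambda},\qquad\partial_h^2(r+r/\lambda)\ge\frac{\sin^2\vartheta+\lambda^{-2}}r.$$

The function $\langle h,x^\perp\rangle=\pm r\sin\vartheta$ is constant along $h$, and $\langle h,e_1\rangle\ge1/2$. Therefore

$$\partial_h^2\langle h,f\rangle\ge\frac1{2r}\Big(|\sin\vartheta|-\frac1\lambda\Big)^2\ge0\qquad(x\ne0).$$

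By continuity $\langle h,f\rangle$ is also convex on the line through $0$. So $f$ satisfies $\Gamma$ but is not Lipschitz.

The theorems of Mignot and Alexandrov, on the other hand, extend to all elliptic classes.

**Theorem 2.11.** Let $n\ge2$, let $\Gamma$ be elliptic with all orders at least $k\ge1$, and let $f\in\mathcal F_\Gamma(U)$. Then for almost every $x$ there is a polynomial $T$ of degree at most $k$ with $T(x)=f(x)$ and

$$f(y)=T(y)+o(|y-x|^k).$$

**Proof:** Say that $g$ has a *mean expansion of order $l$* at $x$ if $r^{-n}\int_{K(x,r)}|g-T|=o(r^l)$ for a polynomial $T$ of degree at most $l$. We use two known results. Mean expansions of order $1$ exist almost everywhere

- for functions in $W^{1,1}_{\rm loc}$ ([5], §6.1);
- for convolutions of a finite measure with a kernel that is smooth off $0$ and homogeneous of degree $1-n$ ([1]).

We may assume that $\Gamma$ is finite. As $f$ is locally bounded, (1) shows that the distributions $\mu_\gamma=\partial_{h_1}\cdots\partial_{h_q}\langle\xi,f\rangle$ are nonnegative. Hence they are locally finite measures. For $\zeta\ne0$ put

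$$s_\gamma(\zeta)=\prod_ji\langle h_j,\zeta\rangle,\qquad E=\sum_\gamma\frac{|s_\gamma|^2}{|\zeta|^{2q_\gamma}}\xi_\gamma\xi_\gamma^T,\qquad b_\gamma=\frac{\overline{s_\gamma}}{|\zeta|^{2q_\gamma}}E^{-1}\xi_\gamma.$$

By ellipticity $E$ is positive definite. So $b_\gamma$ is smooth and homogeneous of degree $-q_\gamma$, and $\sum_\gamma b_\gamma s_\gamma\xi_\gamma^T=I$.

Fix a multi-index $\alpha$ with $|\alpha|=k-1$. Let $H_\gamma$ be the inverse Fourier transform of $(i\zeta)^\alpha b_\gamma$, cut off smoothly near $\zeta=0$. It is smooth off the origin. If $q_\gamma=k$, it is a homogeneous kernel of degree $1-n$ plus a smooth function. If $q_\gamma>k$, its symbol has order at most $-2$, so $H_\gamma\in W^{1,1}$.

Let $\chi\in C_c^\infty(U)$ equal $1$ on a ball $B$. Applying the symbol identity to $\chi f$, we obtain

$$\partial^\alpha f=\sum_\gamma H_\gamma*(\chi\mu_\gamma)+\text{a smooth function}\qquad\text{on }B,$$

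because the terms containing derivatives of $\chi$ are supported outside $B$. Thus $f\in W^{k-1,1}_{\rm loc}$, and $D^{k-1}f$ has a mean expansion of order $1$ almost everywhere.

Next, let $g\in W^{1,1}_{\rm loc}$, and let $\nabla g$ have a mean expansion $P$ of order $l\ge1$ at $x$. Testing $\operatorname{curl}\nabla g=0$ with dilates of a test function $u$ gives

$$\int(\operatorname{curl}P)(x+rz)u(z)\,dz=o(r^{l-1}).$$

As $\operatorname{curl}P$ has degree at most $l-1$, it vanishes, and so $P=\nabla T$ for a polynomial $T$. Let $c_r$ be the mean of $g-T$ on $K(x,r)$. Poincaré's inequality gives

$$r^{-n}\int_{K(x,r)}|g-T-c_r|=o(r^{l+1}).$$

Hence $c_r-c_{r/2}=o(r^{l+1})$, and summation gives $c_r=c+o(r^{l+1})$ for a constant $c$. So $g$ has a mean expansion of order $l+1$. By repetition, $f$ has a mean expansion $T$ of order $k$ at almost every $x$.

The last step follows the proof of Alexandrov's theorem in [5], with (5) in place of convexity. Let $|y-x|=r$ and $0<\varepsilon<1$. Applying (5) on $K(y,\varepsilon r)$ with $g=T$, $s=k$ and $p=1$, we get

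$$|f(y)-T(y)|\le C\varepsilon^kr^k+\varepsilon^{-n}o(r^k).$$

Let first $r\to0$ and then $\varepsilon\to0$. Finally, (5) on $K(x,r)$ with $r\to0$ gives $f(x)=T(x)$. ∎

**Remark.** It is essential that the conditions factor into directional differences. The Cauchy–Riemann system is elliptic in the usual sense. Nevertheless, Runge's theorem provides polynomials that tend to zero pointwise but not uniformly on compact sets. Classes defined by general differential inequalities are not classified here.

For Borel operators on $\mathbb R^n$, $n\ge2$, that are monotone along $2n-1$ fixed directions in general position, we have obtained the following.

1. Each of them is locally bounded and differentiable almost everywhere.
2. Convergence almost everywhere to a continuous operator is uniform on compact sets.
3. For continuous operators with a continuous limit, the stability principle holds under pointwise convergence. With $2n-2$ directions it fails, however they are chosen.
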